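# The Complexity of a Single Borrowing Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time iteration handles a borrowing constraint by applying one "max" operator in each iteration. This paper determines the cumulative computational cost of these operators. Consider the standard savings problem with one asset, CRRA utility and fixed rational parameters satisfying $\beta R<1$, where the input is a finite Markov chain for income. Computing optimal saving to a prescribed number of digits is shown to be PSPACE-complete. Moreover, with logarithmic utility and a zero debt limit, computing the stationary equilibrium interest rate of the Aiyagari economy to a prescribed number of digits is PSPACE-hard, although the equilibrium is unique. These are worst-case results: they use a growing number of income states and exponentially small tolerances.

*JEL classification:* C61, C63, E21.

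*Keywords:* Borrowing constraints; Time iteration; Incomplete markets; Computational complexity.

## 1. Introduction

A household that saves in one asset and cannot borrow is the basic unit of consumption theory (Deaton 1991) and of macroeconomics with heterogeneous agents (Aiyagari 1994). Its problem has one endogenous state, a smooth and strictly concave objective, and one linear constraint. It is hard to think of a simpler dynamic program with an occasionally binding constraint.

The usual solution method is time iteration on the Euler equation (Coleman 1990). Rendahl (2006) proves that this method converges in the presence of inequality constraints. He also observes that, in Aiyagari's model, each iteration differs from an unconstrained one only by a "max" operator. This settles the cost of the constraint in one iteration. But the kink created by the operator is passed on to every earlier date along every income history, and the cost of resolving all these kinks is a separate question.

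Lower bounds are known for related problems. Halman et al. (2009) show that single-item stochastic inventory control is #P-hard, that is, as hard as counting, and give a fully polynomial approximation scheme. Sutter et al. (2020, Proposition 5.1) prove #P-hardness for a continuous one-dimensional convex dynamic program. Dyer and Stougie (2006) obtain the stronger conclusion of PSPACE-hardness for multistage stochastic programs, but let probabilities depend on decisions.

This paper gives an exact classification for the savings problem itself. Preferences and the interest rate are fixed, with CRRA utility and $\beta R<1$, and only the exogenous income process varies. Computing saving to a prescribed number of digits is then PSPACE-complete. In other words, it is as hard as evaluating a Boolean formula with arbitrarily many alternating quantifiers. With logarithmic utility, the hardness extends to the market-clearing interest rate. Thus, unless P = PSPACE, no method solves either problem in time polynomial in the size of the input and the number of digits.

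The difficulty in the proof is that the model offers almost nothing to compute with. Choices are continuous, expectations have positive weights, and all kinks bend in the same direction. Unwanted terms can therefore not simply be subtracted. The proof neutralizes them by symmetry, using Barrington's (1989) encoding of formulas by permutations and Kilian's (1988) randomization of products. The other ingredient is a construction that positions exponentially many kinks, to high precision, with polynomially many income states.

Section 2 states the results and studies the operations that make up an Euler equation. Section 3 carries these operations out in three economies, which completes the proofs. Section 4 concludes.

## 2. Theory

The household's problem is

$$v(k,z)=\max_{0\le k'\le Rk+y(z)}\Big\{u\big(Rk+y(z)-k'\big)+\beta\sum_{z'}Q(z,z')v(k',z')\Big\}.\tag{1}$$

Its policy function is denoted by $g(k,z)$. The Kuhn–Tucker conditions are

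$$\mu_t=u'(c_t)-\beta R\,\mathbb E_tu'(c_{t+1})\ge0,\qquad \mu_tk_{t+1}=0.\tag{2}$$

**Assumption 1.** *Marginal utility is $u'(c)=c^{-\sigma}$. The parameters $\sigma>0$, $\beta\in(0,1)$ and $R>0$ are fixed rational numbers, and $\beta R<1$.*

An *income process* is a finite irreducible transition matrix $Q$ together with positive incomes $y(z)$. All entries are rational and written in binary. The number $b$ of digits requested is written in unary. Hardness is proved by reduction from the PSPACE-complete problem of deciding whether a quantified Boolean formula in prenex 3-CNF is true (Stockmeyer and Meyer 1973).

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Given an income process, a state $z$, a rational $k\ge0$ and $b$, the saving $g(k,z)$ can be computed to within $2^{-b}$ in polynomial space.*

*(ii) From a quantified Boolean formula one can construct, in polynomial time, an income process, a state $z_0$ and $b$ such that the following holds. If the formula is true, $g(0,z_0)\ge2^{-b}$. If it is false, $g(0,z_0)=0$ and the multiplier at $(0,z_0)$ is at least $2^{-b}$.*

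In general equilibrium, $y(z)$ is a labor endowment, output is $K^\alpha L^{1-\alpha}$, and capital depreciates at rate $\delta$. Saving is proportional to the wage, which can therefore be normalized to one in (1). By the firm's first-order conditions, a *stationary equilibrium* is a rate $R\in(1-\delta,1/\beta)$ at which (1) has an invariant distribution satisfying

$$\mathbb E\,k=\mathcal D(R)\,\mathbb E\,y,\qquad \mathcal D(R)=\frac{\alpha}{(1-\alpha)(R-1+\delta)}.\tag{3}$$

**Theorem 2.** *Let $\sigma=1$, and fix rational $\alpha,\beta\in(0,1)$ and $\delta\in(0,1]$. From a quantified Boolean formula one can construct, in polynomial time, two income processes and $b$ with the following properties. Each of the two economies has exactly one stationary equilibrium. The truth of the formula can be decided in polynomial time from the two equilibrium rates, each given to within $2^{-b}$.*

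The upper bound rests on standard properties of time iteration (Deaton and Laroque 1992; Li and Stachurski 2014). Let $m\ge\underline y=\min_zy(z)$ denote cash on hand. Put $c_0(m,z)=m$, and let $c=c_{n+1}(m,z)\le m$ solve

$$u'(c)=\max\Big\{u'(m),\ \beta R\sum_{z'}Q(z,z')\,u'\big(c_n(R(m-c)+y(z'),z')\big)\Big\}.\tag{4}$$

**Lemma 1.** *Let $R>0$ be real with $\beta R<1$. Then $c_n\ge\underline y$, both $c_n$ and $m-c_n$ are nondecreasing in $m$, and $u'\circ c_n$ converges uniformly at rate $(\beta R)^n$. A feasible plan that satisfies (2), with consumption bounded away from zero, is the unique optimal plan. In particular, $\lim c_n$ is optimal.*

*Proof.* Regard (4) as an equation in $u'(c)\in[u'(m),u'(\underline y)]$. By induction, its right side is continuous and nonincreasing in this unknown, and takes values in the same interval. Hence the solution is unique, and changing $u'\circ c_n$ by $\varepsilon$ changes it by at most $\beta R\varepsilon$. If either consumption or saving fell as $m$ rose, one side of (4) would move strictly and the other could not follow.

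For any other feasible plan, concavity and (2) bound the gain in utility up to date $n$ by $\beta^n\mathbb E[u'(c_n)k_{n+1}]$, where $c_n$ now denotes consumption at that date. This bound tends to zero because feasible assets are $O(n\max\{1,R\}^n)$. Uniqueness follows from strict concavity. □

*Proof of Theorem 1(i).* Polynomially many iterations suffice. Evaluate $u'(c_{n+1}(m,z))$ by bisection in (4), calling the same procedure for $u'\circ c_n$ and reusing its workspace. The left side minus the right side has slope at least one in the unknown, so errors at most add across iterations. The functions $u'\circ c_n$ have Lipschitz constant $|u''(\underline y)|$, and cash on hand grows at most geometrically. Hence polynomially many bits suffice at each level of the recursion. □

### 2.1. Circuits

Let $\mathcal C$ be the set of convex nondecreasing real functions on $\mathbb R$. For $\Phi\in\mathcal C$, define $S\Phi(x)$ as the unique solution $f$ of

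$$f=\Phi(x-f).$$

The graph of $S\Phi$ is the image of the graph of $\Phi$ under the shear $(u,f)\mapsto(u+f,f)$. In this section $u$ is a real variable. Section 3.1 will show that $S$ is one step of a linearized Euler equation.

The shear turns a slope $s$ into $s/(1+s)$, so $S\Phi$ belongs to $\mathcal C$ and is 1-Lipschitz. Raising a line of slope $s$ by $\delta$ raises its image by $\delta/(1+s)$. Finally, since $f-\Psi(x-f)$ has slope at least one in $f$,

$$|S\Phi(x)-S\Psi(x)|\le|\Phi(u)-\Psi(u)|,\qquad u=x-S\Phi(x).\tag{5}$$

**Definition 1.** *Fix a rational $\omega\in(0,1)$. A* **circuit** *consists of functions, called nodes, arranged in layers $1,\dots,T$. A node is either one of the sources $x$ and $x_+=\max\{x,0\}$, or a gate $S\Phi$. Here $\Phi$ is a* **mixture**

$$\Phi(u)=\sum_l\lambda_l\varphi_l(u-\zeta_l),\qquad\lambda_l\ge0,\quad\sum_l\lambda_l\le\omega,$$

*of nodes $\varphi_l$ in the preceding layer. The sum may be empty. A mixture is* **light** *if $\sum_l\lambda_l\le\omega/2$.*

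Sources may occur in any layer. A circuit can therefore be moved to later layers, and mixtures from circuits of different depths can be added.

**Proposition 1.** *From a quantified Boolean formula one can construct, in polynomial time, a circuit and a mixture $F$ of its last layer, both with rational parameters, together with a rational $\tau$ and $b$ in unary. If the formula is true, $F(0)\ge\tau+2^{-b}$. If it is false, $F(0)\le\tau-2^{-b}$.*

### 2.2. Two lemmas

Let $G$ be the group of permutations of five objects, with identity $e$, and let $I_r=\{0,\dots,2^r-1\}$. For $\pi_n:I_n\to G$, define

$$\pi_r(i)=\pi_{r+1}(i)\,\pi_{r+1}(i+2^r),\qquad i\in I_r,\quad 0\le r<n.\tag{6}$$

An *automaton* is a deterministic finite automaton that reads the binary digits of $i$, most significant first. The next lemma is a version of Barrington's (1989) construction; see also Cai and Furst (1991).

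**Lemma 2.** *From a quantified Boolean formula one can construct, in polynomial time, an automaton computing some $\pi_n:I_n\to G$ such that $\pi_0(0)=e$ if and only if the formula is true.*

*Proof.* Write the formula as a complete binary tree of AND and OR gates. The top levels choose the variables, the next levels choose a clause, and the last two choose a literal. Clauses and literals are repeated as needed.

There are two 5-cycles whose commutator is a 5-cycle $\gamma$ (Barrington 1989). Encode true by $e$ and false by $\gamma$. All 5-cycles are conjugate, so the commutator expresses the OR of $w_0,w_1\in\{e,\gamma\}$ as a word

$$o_0w_0\,o_1w_1\,o_2w_0\,o_3w_1\,o_4$$

with constants $o_j\in G$. Negation has the form $w\mapsto\gamma owo^{-1}$, so AND is expressed by a word of the same form.

Substitute these words throughout the tree, whose depth is denoted by $n/2$. Attach $o_0,\dots,o_3$ to the input on their right, and $o_4$ to the input on its left. The result is a product of $2^n$ factors $o'wo''$, indexed by base-four addresses. The parities of the address digits determine the leaf value $w$. The constant $o'$ is determined by the trailing zeros and the digit preceding them, and $o''$ by the trailing threes.

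An automaton reading the address backwards accumulates $o'$ and $o''$, identifies the literal, and evaluates it when the digit of its variable arrives. This takes polynomially many states. Let $i$ be the address with its bits reversed. Then (6) multiplies the factors in the correct order. □

Until the end of Section 2.3, circuit parameters may be real, and constants in $O(\cdot)$ depend only on $\omega$. Put $\Lambda=2^{Cn}$, where $C$ is a sufficiently large constant depending only on $\omega$. Let $\Omega_r=\{i\in\mathbb C:|i|<4\cdot2^r\}$, with supremum norm $\|\cdot\|$. All holomorphic functions below are real on the real axis.

The next lemma provides a function with a kink near each integer, and a function whose height near each integer can be adjusted.

**Lemma 3.** *Let $0\le r\le n$ and $0<\theta\le\Lambda^{-3}$. There are a number $\bar w\ge\theta/\Lambda$ and holomorphic functions $X,V,s,w,U,q$ on $\Omega_r$ with the following properties. The functions $X-\mathrm{id}$, $V$, $s$, $w$, $w/\bar w-1$, $U$ and $q$ have norm at most $\Lambda\theta$. Moreover:*

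*(i) There is a light mixture $P$ such that, for $i\in I_r$ and $|u-X(i)|\le1/8$,*

$$P(u)=V(i)+s(i)\,(u-X(i))+w(i)\,(u-X(i))_+.$$

*(ii) Let $\psi$ be holomorphic on $\Omega_r$ with $\|\psi\|\le\theta/\Lambda$, and let $\chi:I_r\to\{0,1\}$ be computed by an automaton. There is a uniform limit $H$ of light mixtures such that, for $i\in I_r$ and $|u-i|\le1/8$,*

$$H(u)=U(i)+q(i)\,(u-i)+\chi(i)\psi(i).$$

*Proof.* **Step 1: combs.** A *comb of order $l$* is a piecewise affine $\Phi\in\mathcal C$ with $K=2^{l+1}$ kinks $-1/4=u_0<\dots<u_{K-1}$ and the following structure. Number its edges $0,\dots,K$ from left to right. Edge $k$ has slope $E(k)/D(k)$ and, if it is bounded, width $D(k)/2$, where

$$D(k)=D_0+D_1k,\qquad E(k)=E_0+E_1k.$$

With $\Delta=D_0E_1-D_1E_0$, the slope jumps by $\Delta/(D(k)D(k+1))$ at $u_k$. Let $\varepsilon$ be the maximum of $|D(k)-1|$ and $|E(k)|$ over $0\le k\le K$.

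For each $l\le r$, a light mixture will be constructed that is a comb with

$$D_1\ge0,\qquad\Delta\ge(\omega/8)^l\theta,\qquad\varepsilon\le2^{O(l+1)}\theta.\tag{7}$$

For large $C$, these bounds imply $\varepsilon\le1/100$ and $\varepsilon^2\le\Delta/100$. For $l=0$, take $\Phi(u)=\theta(u+1/4)_++\theta(u-1/4)_+$, so that $D=1$ and $E(k)=\theta k$.

Given a comb of order $l$, put

$$J=K(D_1+E_1)/\Delta,\qquad\lambda=1-JD_1,\qquad\varphi^0=S\Phi,\qquad\varphi^1=S(\lambda\Phi+JE_1u).$$

Both $D_1$ and $E_1$ are at most $2\varepsilon/K$, and $0<E_1=(\Delta+D_1E_0)/D_0\le2\Delta$. Hence $0\le JE_1\le8\varepsilon$ and $1/2\le\lambda\le1$, so both gates are admissible.

For $\varphi^0$, the function $D$ is replaced by $D^*=D+E$, and $\Delta$ is unchanged. For $\varphi^1$, the number $\Delta$ is replaced by $\lambda\Delta$, and $D(k)$ by

$$(1+JE_1)D(k)+\lambda E(k)=D^*(k)+J\Delta=D^*(k+K).$$

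Translate $\varphi^0$ so that its first kink is at $-1/4$. Translate $\varphi^1$ so that its first kink lies $D^*(K)/2$ to the right of the last kink of $\varphi^0$. With these translations, set

$$\Phi^*=\tfrac\omega4(\lambda\varphi^0+\varphi^1),\qquad\Delta^*=\tfrac\omega4\lambda\Delta.$$

The bounded edges of $\Phi^*$ have widths $D^*(k)/2$, and all its slope jumps equal $\Delta^*/(D^*(k)D^*(k+1))$. Thus $\Phi^*$ is a comb of order $l+1$ with $E^*=\frac\omega4(\lambda E+s_0D^*)$, where $s_0=O(\varepsilon)$ is the leftmost slope of $\varphi^1$. Its value of $\varepsilon$ is $O(\varepsilon)$, which proves (7). The absolute height of the first kink increases by at most $O(K\varepsilon)$, and so remains below $2^{O(n)}\theta$.

**Step 2: raising edges.** Let $\Phi$ be the comb of order $l$. Say that $\Psi\in\mathcal C$ *carries* $f:I_l\to[-1,1]$ if $\sup|\Psi-\Phi|\le\theta$ and, except within distance $\varrho_l$ of the kinks of $\Phi$,

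$$\Psi-\Phi=0\ \text{ on even edges},\qquad\Psi-\Phi=\frac{\Delta f(i)}{32D(2i+1)}\ \text{ on edge }2i+1.$$

A convex combination of such functions carries the same combination of the $f$'s, and $\Phi$ carries zero. For $l=0$, take $\varrho_0=1/32$. Moving both kinks outward by $f(0)/32$ gives a light mixture that carries $f$.

Suppose $\Psi^0$ and $\Psi^1$ carry $f^0$ and $f^1$. Substitute them for $\Phi$ in $\varphi^0$ and $\varphi^1$, leaving all parameters unchanged. The shear divides the displacement of edge $k$ by $D^*(k)/D(k)$ in the first gate and by $D^*(k+K)/D(k)$ in the second. In both cases the displacement is also multiplied by $\omega\lambda/4=\Delta^*/\Delta$. The unbounded edges are even and are not displaced, so the two halves do not interfere. Hence the result carries the concatenation of $f^0$ and $f^1$.

Here the bound by $\theta$ persists by (5). The shear stretches distances by a factor $1+O(\varepsilon)$, and the perturbation moves image points by at most $\theta$. One can therefore take $\varrho_{l+1}=\varrho_l+O(\varepsilon+\theta)\le1/16$.

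Consider now the functions $\pm(i/2^l)^k\chi_p(i)$ for $0\le k\le k_{\max}$, where $\chi_p$ is the output of the automaton started in state $p$. By the binomial theorem, each half of such a function of order $l+1$ is a convex combination of zero and such functions of order $l$. By induction, all of them are carried by light mixtures. The circuit has size polynomial in $n$, $k_{\max}$ and the number of states, and the mixture for exponent $k$ does not depend on $k_{\max}$.

**Step 3: conclusion.** Let $\Phi$ have order $r$. Put $P(u)=\Phi(u-1/4)$, $\bar w=\Delta$, and

$$X(i)=\tfrac12\sum_{k=1}^{2i}D(k),\qquad V(i)=\Phi(u_0)+\tfrac12\sum_{k=1}^{2i}E(k),\qquad s(i)=\frac{E(2i)}{D(2i)},$$

$$w(i)=\frac{\Delta}{D(2i)D(2i+1)},\qquad q(i)=\frac{E(2i+1)}{D(2i+1)},\qquad U(i)=V(i)+q(i)\big(i+\tfrac14-X(i)\big).$$

The sums are quadratic polynomials in $i$. The norm bounds follow from (7), and (i) holds by construction.

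For (ii), expand $32D(2i+1)\psi(i)/\Delta=\sum_kf_k(i/2^r)^k$. This function is bounded by $1/4$ on $\Omega_r$, so $\sum_k|f_k|\le1/3$ by Cauchy's estimate. Let $\Psi_k^\pm$ carry $\pm(i/2^r)^k\chi(i)$, and put

$$H=\Phi+\sum_k\big[(f_k)_+(\Psi_k^+-\Phi)+(-f_k)_+(\Psi_k^--\Phi)\big].\tag{8}$$

The series converges uniformly, and its partial sums are light mixtures. Edge $2i+1$ runs approximately from $i-1/4$ to $i+1/4$, which gives (ii). □

### 2.3. Proof of Proposition 1

Take $\pi_n$ from Lemma 2, and put $\theta_r=\Lambda^{-8(r+1)}$. For $r=n,\dots,0$, functions $F_{h,h'}\in\mathcal C$ indexed by $(h,h')\in G^2$ will be constructed. They are accompanied by numbers $0<d_r\le\theta_r$ and $\varepsilon_r\ge0$, and by holomorphic functions $X,V^a,s^a$ on $\Omega_r$, $a\in G$. The functions $X-\mathrm{id}$, $V^a$ and $s^a$ have norm at most $\theta_r$. For every $i\in I_r$,

$$F_{h,h'}(u)=V^a(i)+s^a(i)(u-X(i))\quad\text{if }|u-X(i)|\le10d_r,\quad a=h\pi_r(i)h',\tag{9}$$

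$$|V^e(i)-V^a(i)-d_r|\le\varepsilon_rd_r\quad\text{for all }a\ne e.\tag{10}$$

Thus a short segment near $i$ is raised by about $d_r$ precisely when $h\pi_r(i)h'=e$. The tolerances will satisfy $\varepsilon_n=0$ and $\varepsilon_r=O(\varepsilon_{r+1}+1/\Lambda)$. For large $C$, they all stay below any prescribed constant.

For $r=n$, apply Lemma 3(ii) with parameter $\theta_n/\Lambda^2$, with $\psi\equiv d_n=\theta_n/\Lambda^3$, and with $\chi(i)=\mathbf 1[h\pi_n(i)h'=e]$.

Now suppose level $r+1$ is given. Write $\theta=\theta_{r+1}$, $d=d_{r+1}$ and $\varepsilon=\varepsilon_{r+1}+1/\Lambda$. The argument $i$ is suppressed where possible. Norm bounds refer to $\Omega_r$, and all other estimates to $i\in I_r$.

**Step 1: alignment.** For $j=0,1$, put $F^j_{h,h'}(u)=F_{h,h'}(u+j2^r)$ and

$$X_j(i)=X(i+j2^r)-j2^r,\qquad V_j(i)=V^\gamma(i+j2^r).$$

Let $X_2,V_2,s_2,w,\bar w$ and $P$ come from Lemma 3(i) with parameter $\Lambda^3\theta$. Then $\bar w\ge\Lambda^2\theta$.

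Next apply Lemma 3(ii) with parameter $\Lambda^6\theta$, with $\chi\equiv1$, and with

$$\psi_j=-V_j-(1+q)(X_j-\mathrm{id}),\qquad j=0,1,2.$$

This is allowed because $\|\psi_j\|=O(\Lambda^4\theta)\le\Lambda^5\theta$. Call the resulting functions $H_j$, and put $Y=\mathrm{id}+U$. By the choice of $\psi_j$,

$$X_j+V_j+H_j(X_j)=Y,\qquad j=0,1,2.$$

Hence adding $H_j$ and shearing sends all three points $(X_j,V_j)$ exactly to the same abscissa $Y$.

Define $A^j_{h,h'}=S(F^j_{h,h'}+H_j)$ for $j=0,1$, and $A^2=S(P+H_2)$. For $|x-Y|\le8d$,

$$A^j_{h,h'}(x)=Y-X_j+\delta_j^a+p_j^a(x-Y),\qquad a=h\pi_{r+1}(i+j2^r)h',$$

$$A^2(x)=Y-X_2+p_2(x-Y)+\tilde w(x-Y)_+.$$

With $V^a$ and $s^a$ evaluated at $i+j2^r$, the coefficients are

$$\delta_j^a=\frac{V^a-V_j}{1+s^a+q},\qquad p_j^a=\frac{s^a+q}{1+s^a+q},\qquad p_2=\frac{s_2+q}{1+s_2+q},\qquad\tilde w=\frac{w}{(1+s_2+q)(1+s_2+q+w)}.$$

By (10) and the norm bounds,

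$$\delta_j^a=d\big(\mathbf 1[a=e]+O(\varepsilon)\big),\qquad\tilde w=\bar w(1+O(\varepsilon)),\qquad p_j^a-p_j^\gamma=O(\theta)=O(\varepsilon\bar w).\tag{11}$$

**Step 2: multiplication.** Put $\nu=\omega/3$ and $\nu'=\omega/(2|G|)$, and define

$$B_{h,o,h'}=S\big(\nu(A^0_{h,o}+A^1_{o^{-1},h'}+A^2)\big),\qquad F^*_{h,h'}=\nu'\sum_{o\in G}B_{h,o,h'}.$$

Write $a'=h\pi_{r+1}(i)o$ and $a''=o^{-1}\pi_{r+1}(i+2^r)h'$. For $|u-Y|\le8d$, the argument of $S$ equals

$$Z+\delta+p(u-Y)+\nu\tilde w(u-Y)_+,$$

where

$$Z=\nu(3Y-X_0-X_1-X_2),\qquad\delta=\nu(\delta_0^{a'}+\delta_1^{a''}),\qquad p=\nu(p_0^{a'}+p_1^{a''}+p_2).$$

Therefore, for $|\xi|\le d$,

$$B_{h,o,h'}(Y+Z+\xi)=Z+\frac{\delta+p\xi}{1+p}+\frac{\nu\tilde w\,(\xi-\delta)_+}{(1+p)(1+p+\nu\tilde w)}.\tag{12}$$

Let $\xi_0=\nu d/2$ and $|\xi-\xi_0|\le\nu d/4$. By (11), $\xi-\delta$ is positive if neither $a'$ nor $a''$ equals $e$, and negative otherwise. On this interval (12) is thus affine in $\xi$. For each pair $(a',a'')$, its coefficients are holomorphic functions of $i$ with norm $O(\Lambda^7\theta)$.

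As $o$ runs through $G$, the pair $(a',a'')$ runs exactly once through all pairs whose product is $a=h\pi_r(i)h'$. This is Kilian's randomization. Consequently, the segment of $F^*_{h,h'}$ depends on the permutations only through $a$. This gives (9) at level $r$, with $X^*=Y+Z+\xi_0$ and with norms at most $\Lambda^8\theta=\theta_r$, provided that $10d_r\le\nu d/4$.

To verify (10), let $\bar p$ be the value of $p$ when $a'=a''=\gamma$. By (11), the value of (12) at $\xi_0$ is

$$Z+\frac{\delta+\bar p\,\xi_0}{1+\bar p}+\frac{\nu^2\bar wd}{2}\,\mathbf 1[a'\ne e,\ a''\ne e]+O(\varepsilon\bar wd).$$

Sum this over the pairs with $a'a''=a$. The sum of the first two terms does not depend on $a$, because $\delta$ is a function of $a'$ plus a function of $a''$. The indicator sums to $|G|-1$ if $a=e$, and to $|G|-2$ otherwise. Hence (10) holds with

$$d_r=\nu'\nu^2\bar wd/2,\qquad\varepsilon_r=O(\varepsilon).$$

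Since $\bar w$ is small, $10d_r\le\nu d/4$, and the induction is complete.

At level zero, put $F(u)=F_{e,e}(u+X(0))$ and $\tau=V^e(0)-d_0/2$. Then $F(0)-\tau$ equals $d_0/2$ if the formula is true, and is at most $-d_0/3$ if it is false. Each $\bar w$ is at least $\theta_n=2^{-O(n^2)}$, so $d_0\ge2^{-O(n^3)}$.

**Step 3: finite precision.** It remains to approximate this construction in time polynomial in the size of the formula and in $\log(1/\epsilon)$, for a given tolerance $\epsilon$.

The comb parameters result from $O(n)$ rounds of arithmetic with denominators at least $2^{-O(n^2)}$. They can therefore be computed to the required accuracy.

The holomorphic data at level $r$, including the $\psi_j$, are fixed rational expressions in the comb data, in $d_{r+1}$, and in the data at level $r+1$ evaluated at $i$ and $i+2^r$. All denominators are close to one. Suppose polynomials approximate the data at level $r+1$ within $\epsilon$ on $|i|\le2\cdot2^{r+1}$. Substituting them gives approximations at level $r$ within $O(\epsilon)$ on $|i|\le3\cdot2^r$. Truncate their Taylor series in $i/2^r$ at degree $O(\log(1/\epsilon))$ and round the coefficients. This gives polynomials with error $O(\epsilon)$ on $|i|\le2\cdot2^r$. The total loss over all levels is a factor $2^{O(n)}$.

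By Cauchy's estimate, these polynomials give the coefficients in (8) with small error in $\ell^1$. Each $H$ is therefore uniformly approximated by a light mixture of polynomial size. By (5), the effects of these replacements on $F$ at most add. Apart from the circuits of Lemma 3, each level uses a constant number of gates.

Finally, round all weights down, and round the shifts and $\tau$. Every node is 1-Lipschitz and satisfies $|\varphi(0)|\le T\max|\zeta_l|$. Hence only arguments of size $2^{\mathrm{poly}}$ are reached from zero. By (5), rounding errors of size $\epsilon$ change $F(0)$ by at most $2^{\mathrm{poly}}\epsilon$. A choice $\epsilon=2^{-\mathrm{poly}}$ preserves a gap of $d_0/4$ on either side of $\tau$. □

### 2.4. Discussion

Theorem 1 shows that the polynomial space bound attained by time iteration cannot be improved to polynomial time unless P = PSPACE. This applies to splines, spectral methods and closed forms alike. Even an oracle for exact counting would not suffice, unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

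The hardness also applies to the value function. Since the constraint does not depend on $k$, the envelope formula $v_k=Ru'(c)$ holds (Rendahl 2006, Section 2). This derivative is Lipschitz by Lemma 1, so saving can be recovered from two accurate values of $v$ by a difference quotient.

The theorems concern the number of digits. They are compatible with methods whose cost is polynomial in the reciprocal of the tolerance, and hence with the good performance of time iteration at conventional accuracy.

## 3. Economies

The circuit of Proposition 1 is now implemented in a linear economy, in the household problem (1), and in general equilibrium.

### 3.1. A linear economy

Choose a rational $y_L\in(0,1)$ such that $y_L^{-\sigma}$ is rational and exceeds $1/(\beta R)$. Define $p\in(0,1)$, $A_0$ and $A_1$ by

$$\beta R\,(p\,y_L^{-\sigma}+1-p)=1,\qquad A_0=\beta Rp\,y_L^{-\sigma-1},\qquad A_1=\beta R(1-p).\tag{13}$$

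Thus consumption of one satisfies the Euler equation if it falls to $y_L$ with probability $p$ and otherwise stays at one. Put $\kappa_0=L_0=1$ and, for $t\ge1$,

$$M_t=R(A_0+A_1\kappa_{t-1}),\qquad\kappa_t=\frac{M_t}{1+M_t},\qquad L_t=\frac{(1+M_t)L_{t-1}}{R}.$$

These rationals have polynomial length, and $\kappa_t\le\kappa_1<1$ for $t\ge1$. For $t\ge2$,

$$\omega_t:=A_1R(1-\kappa_{t-1})(1-\kappa_t)\ \ge\ \omega:=A_1R(1-\kappa_1)^2\in(0,1).$$

Apply Proposition 1 with this $\omega$. Add an empty gate, the *zero node*, to each layer. Add a layer $0$ consisting of a zero node, and a *root* with mixture $F$ in layer $T+1$. The node in layer $0$ and the sources $x$ are called *terminal*.

The household moves down through the layers. From a nonterminal node it moves with probability $p$ to a terminal *low state*, with income deviation $\xi_0$. With probability $(1-p)q_l$ it moves along arrow $l$ to the preceding layer, with income deviation $\xi_l$.

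Let $x$, $a$ and $c=x-a$ be the deviations of cash on hand, saving and consumption. At terminal nodes $c(x)=x$. At other nodes, $a(x)$ is the zero of the linearized Euler residual

$$\mathcal E(a,x)=a-x+A_0(Ra+\xi_0)+A_1\sum_lq_l\,c_l(Ra+\xi_l).\tag{14}$$

At the sources $x_+$ and at the root the borrowing constraint is imposed, so this zero is replaced by its positive part.

For a gate or the root in layer $t$, put $q_l=\lambda_l/\omega_t$ and $\xi_l=L_{t-1}\zeta_l$. Assign the remaining probability to the zero node, with deviation zero. For a source $x_+$, assign all of it to the zero node. Choose $\xi_0$ so that $A_0\xi_0+A_1\kappa_{t-1}\sum_lq_l\xi_l$ equals $L_t\tau$ at the root and zero elsewhere.

**Lemma 4.** *At a node $\varphi$ in layer $t\le T$,*

$$c(x)=\kappa_tx-(1-\kappa_t)L_t\,\varphi(-x/L_t).\tag{15}$$

*At the root, $\mathcal E(0,0)=L_{T+1}(\tau-F(0))$.*

*Proof.* For terminal nodes, (15) reads $c(x)=x$. For a source $x_+$, equation (14) gives $a=(1-\kappa_t)x_+$, which is (15).

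For a gate $S\Phi$, put $u=-Ra/L_{t-1}$. Inserting (15) for the preceding layer into (14) gives

$$\mathcal E(a,x)=-x-L_t\big(u+\Phi(u)\big).$$

Hence $\mathcal E=0$ means $u=-x/L_t-S\Phi(-x/L_t)$. Since $a=-(1-\kappa_t)L_tu$, equation (15) follows. At the root the same calculation has the additional term $L_{T+1}\tau$. □

By (15), all functions $c$ and $a$ are nondecreasing and 1-Lipschitz. The slope of $\mathcal E$ in $a$ therefore lies in $[1,1+M_1]$. Proposition 1 now gives a computable $\epsilon_0\ge2^{-\mathrm{poly}}$ such that, at the root,

$$a(0)\ge\epsilon_0\ \text{ if the formula is true},\qquad\mathcal E(0,0)\ge\epsilon_0\ \text{ if it is false}.\tag{16}$$

Without the positive parts, every $c$ would be affine, and one backward pass would solve this economy in polynomial time.

### 3.2. The household problem

Choose $\Gamma=2^{\mathrm{poly}}$ bounding all income deviations and all $|a(0)|$. Define the ranges

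$$\bar x_{T+1}=1,\qquad\bar x_{t-1}=R(\bar x_t+\Gamma+1)+\Gamma+1.$$

Fix $\bar s=2^{\mathrm{poly}}$ larger than every $\bar x_t+\Gamma+1$. Let $s_j=\bar s$ at nonterminal gates, and $s_j=0$ at all other nodes, including the root. This buffer keeps the constraint slack at the gates.

Let $\eta>0$ be small. The exogenous states are the root, the arrows, and one low state for each nonterminal node. Income at the root is one. After leaving node $j$, income is

$$1+\eta(s_l-Rs_j+\xi_l)\ \text{ along arrow }l,\qquad y_L+\eta(\xi_0-Rs_j)\ \text{ in the low state},$$

where $s_l$ belongs to the node that the arrow enters.

For later use, let the household face any rate $R'$ with $|R'-R|\le\eta^2$. Define a plan by backward induction. At terminal nodes it consumes all cash on hand, and at other nodes it solves the Kuhn–Tucker conditions given the successors' rules. As in Lemma 1, consumption is nondecreasing in cash on hand. At node $j$, write cash on hand as $1+\eta(s_j+x)$ and saving as $\eta(s_j+a^\eta(x))$.

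**Lemma 5.** *There is a computable $\bar C=2^{\mathrm{poly}}$, independent of $\eta$ and $R'$, such that the following holds for $\eta\le\bar C^{-2}$. At every node in layer $t$,*

$$|a^\eta(x)-a(x)|\le\bar C\eta\qquad\text{for }|x|\le\bar x_t.$$

*Proof.* At terminal nodes both sides vanish. At another node, let $\mathcal E^\eta(a,x)$ be $u'(c)-\beta R'\,\mathbb Eu'(c')$ divided by $\sigma\eta$. It is strictly increasing in $a$.

Consider feasible $a$ with $|a-a(x)|\le1$. The deviation of cash on hand along arrow $l$ is

$$Ra+\xi_l+(R'-R)(s_j+a),$$

which lies in the successor's range. By (13), the constant terms in the Taylor expansion of the residual cancel up to $O(\eta^2)$, and the linear terms give (14). Hence $|\mathcal E^\eta-\mathcal E|$ is at most $A_1$ times the error in the preceding layer, plus $2^{\mathrm{poly}}\eta$.

Since $\mathcal E$ has slope at least one, the same bound holds for $|a^\eta(x)-a(x)|$. This includes the nodes where both solutions are truncated at zero. At the gates the constraint $a\ge-\bar s$ is slack. Since $A_1<1$, the errors at most add over the layers. □

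*Proof of Theorem 1(ii).* Take $R'=R$, let every terminal state be followed by the root $z_0$, and delete unreachable states. The resulting chain is irreducible.

Starting from $(0,z_0)$, repeat the plan above. As $\eta\to0$, consumption at terminal states tends to $1$ or $y_L$, and consumption at the root tends to $1$. Since $\beta R<1$, condition (2) holds with zero saving at terminal states, once $\eta=2^{-\mathrm{poly}}$ is small enough. It holds elsewhere by construction. By Lemma 1 the plan is optimal.

Choose $\eta$ also so that $\bar C\eta\le\epsilon_0/2$. By (16), Lemma 5 and its proof, a true formula gives $g(0,z_0)\ge\eta\epsilon_0/2$. A false formula gives zero saving and a multiplier $\sigma\eta\,\mathcal E^\eta(0,0)\ge\sigma\eta\epsilon_0/2$. □

All incomes in this construction can be kept arbitrarily close to the two values $1$ and $y_L$. With logarithmic utility and $\beta R>1/2$, one may take $y_L=1/2$. These are the two endowments in Rendahl's (2006) incomplete markets example.

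### 3.3. Incomplete markets

Let $\sigma=1$. The following monotonicity and uniqueness result is due, in essence, to Light (2020). A proof is included to cover all irreducible chains.

**Lemma 6.** *For $\beta R<1$ there is at most one invariant distribution, and its mean assets are nondecreasing in $R$. Hence there is at most one stationary equilibrium.*

*Proof.* The first claim to prove is that

$$c_n(\lambda m,z;\tilde R)\le\lambda c_n(m,z;R)\qquad\text{for }\lambda\ge1,\ \tilde R\ge R.$$

This holds for $n=0$. Suppose it holds at $n$ but fails at $n+1$, with consumptions $\tilde c>\lambda c$. The corresponding savings satisfy $0\le\tilde k<\lambda k$, so the Euler equation for $c$ holds with equality. Moreover, $\tilde R\tilde k+y'\le(\lambda\tilde R/R)(Rk+y')$. The induction hypothesis and (4) then give $1/\tilde c\ge1/(\lambda c)$, a contradiction. It follows that $g$ is nondecreasing in both $k$ and $R$.

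From every state, the constraint binds at some date with positive probability. Otherwise initial marginal utility would equal $(\beta R)^t\mathbb Eu'(c_t)$, which tends to zero. Under an invariant distribution it then binds almost surely. Indeed, on the event that it never binds, the conditional probability of future binding tends to zero by Lévy's zero–one law. But that probability is a strictly positive stationary process, so the event is null.

When the constraint binds, the household's assets merge with those of a household that started with nothing and received the same incomes. Every invariant distribution is therefore the limit of the distributions obtained from $k_0=0$ with stationary income. These are stochastically nondecreasing in $R$. Since $\mathcal D$ is strictly decreasing, (3) has at most one solution. □

*Proof of Theorem 2.* The circuit will be attached, with small probability, to an economy whose equilibrium is known.

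**Step 1: the base economy.** Fix a rational $R\in(1,1/\beta)$ with $\beta/(1-\beta R)>\mathcal D(1)$. Consider a deterministic cycle of $N$ periods with incomes

$$y_t=\varsigma(\beta R)^t+(1-\varsigma)\,\mathbf 1[t=0]\sum_{j<N}\beta^j,\qquad0\le t<N,\quad0<\varsigma<1.$$

By Lemma 1, a household that starts with nothing consumes $(\beta R)^t$ and saves

$$k_{t+1}=(1-\varsigma)R^t\sum_{t<j<N}\beta^j.$$

The ratio of total saving to total income is zero at $\varsigma=1$. At $\varsigma=0$ it tends to $\beta/(1-\beta R)>\mathcal D(R)$ as $N\to\infty$. Fix $N$ large. The equation $\sum k_{t+1}=\mathcal D(R)\sum y_t$ is linear in $\varsigma$ and has a rational solution in $(0,1)$.

At nearby rates $R'$, the constraint still binds only in the last period, and savings are rational functions of $R'$. Put

$$f(R')=\sum_tk_{t+1}(R')-\mathcal D(R')\sum_ty_t.$$

Then $f(R)=0$. Also $f'(R)>0$, by Lemma 6 and $\mathcal D'<0$. None of these objects depends on the formula.

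**Step 2: attaching the circuit.** Build the states of Section 3.2 for this $R$. From the last period of the cycle, let the chain move to the root with probability $\rho=\eta^3$, and otherwise restart the cycle. Let terminal states also restart the cycle. Delete unreachable states.

For $|R'-R|\le\eta^2$, consumption at the root and at the start of the cycle is close to one. Hence (2) holds with zero saving at terminal states and at the end of the cycle. By Lemma 1, it is optimal to follow the two plans in turn.

Let $\mathcal A(R')$ and $\mathcal Y$ be expected total saving and expected total income during one passage from the root to a terminal state. Both are $O(T)$, and $\mathcal Y$ is computable by a backward pass. The function $\mathcal A$ is continuous, since each step of the backward induction solves a strictly monotone continuous equation.

The process regenerates at each start of the cycle. It therefore has an invariant distribution, and (3) becomes

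$$f(R')+\rho\big[\mathcal A(R')-\mathcal D(R')\mathcal Y\big]=0.\tag{17}$$

For small $\eta$, the left side changes sign on $|R'-R|\le\eta^2$. Thus an equilibrium $R^*$ exists in this interval, and it is the only equilibrium by Lemma 6. By (17), $R^*-R=O(\rho T)$ and

$$\mathcal A(R^*)=\mathcal D(R)\mathcal Y-f'(R)\frac{R^*-R}{\rho}+O(\rho T^2).$$

Let $\mathcal A_0$ be the expected sum of $s_j+a$ along a passage in the linear economy, starting from $x=0$ at the root. The linear saving rules are 1-Lipschitz, so the errors in Lemma 5 grow by at most a factor $2^{O(T)}$ along a path. Hence

$$|\mathcal A(R^*)-\eta\mathcal A_0|\le2^{\mathrm{poly}}\eta^2,$$

where the factor $2^{\mathrm{poly}}$ does not depend on $\eta$. For a suitable $\eta=2^{-\mathrm{poly}}$, knowing $R^*$ to within $\eta^5$ therefore determines $\mathcal A_0$ to within $\epsilon_0/4$.

**Step 3: comparison.** Construct a second economy in the same way, but replace $\tau$ by a number exceeding the bound $(T+1)\max|\zeta_l|$ on $|F(0)|$. Use the same $\Gamma$, $\bar s$ and $\eta$ for both economies. Only the income in the low state following the root changes, and the root of the second linear economy saves nothing.

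If the formula is false, the root of the first linear economy also saves nothing, so the two values of $\mathcal A_0$ coincide. If it is true, that root saves at least $\epsilon_0$ by (16). All later savings are then at least as large as in the second economy, because the saving rules are nondecreasing. The two values of $\mathcal A_0$ thus differ by at least $\epsilon_0$, and the two equilibrium rates decide the formula. □

## 4. Conclusion

A borrowing constraint adds one elementary operation to each step of time iteration. Combined with Markov income risk, these operations can carry out any polynomial space computation. For fixed CRRA preferences and a fixed interest rate with $\beta R<1$, computing saving to a prescribed number of digits is PSPACE-complete. With logarithmic utility, computing the equilibrium interest rate to a prescribed number of digits is PSPACE-hard. Neither result requires many endogenous states, nonconvexities or multiple equilibria.

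Two questions remain. The reduction uses a large and highly structured Markov chain, so it leaves open the complexity for independent incomes or a fixed number of income states. In addition, no matching upper bound has been proved for the equilibrium problem, where slow mixing and rates close to $1/\beta$ must also be controlled.
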